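# Minimax rates for the central mean envelope and the martingale difference divergence envelope

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how accurately the two model-free envelopes of Zhang et al. (2020) can be estimated. Consider $n$ observations of $r$ responses, an envelope of known dimension $u$, a signal strength $\lambda$, and material conditional moments of Sobolev smoothness $s$ in $p$ predictors. The predictor density is bounded above and below on a cube, and the errors are sub-Gaussian with a variance bound on their quadratic forms. For $r\ge 2u\ge4$ and $\lambda\le cu^{-\max(1,2s/p)}$, the minimax rate for the squared Frobenius error is
$$\frac{ru}{n\lambda}\Big(1+\frac{u^{j}\lambda^{-p/(2s)}}{n\lambda}\Big)$$
whenever this quantity is below a small constant. Here $j=0$ for the martingale difference divergence envelope and $j=1$ for the central mean envelope. The extra factor $u$ remains even if the first envelope is known. We also show, for $u=2$, that a method which sees the predictor only through fixed slices needs at least of order $\lambda^{-p/(2s)}$ slices, which can far exceed the necessary sample size. The upper bound is attained by a median-of-means estimator, for which we do not give an efficient algorithm.

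*Some key words*: Envelope model; Heteroscedasticity; Minimax lower bound; Slicing; Sufficient dimension reduction.

## 1. Introduction

Cook et al. (2010) introduced envelopes for the linear regression of $Y\in\mathbb R^r$ on $X\in\mathbb R^p$ with constant error covariance. Su & Cook (2013) let the covariance differ between groups, and Zhang et al. (2020) dropped both linearity and constant covariance. Their central mean envelope is the smallest subspace $\mathcal S$ for which
$$E(Q_{\mathcal S}Y\mid X)=E(Q_{\mathcal S}Y),\qquad \operatorname{cov}(Q_{\mathcal S}Y,P_{\mathcal S}Y\mid X)=0, \tag{1}$$
where $P_{\mathcal S}$ projects onto $\mathcal S$ and $Q_{\mathcal S}=I-P_{\mathcal S}$. Making the covariance in (1) unconditional gives their martingale difference divergence envelope.

Zhang et al. (2020) estimate the smaller envelope first, on the grounds that it is easier, and then complete it using a few slices of $X$. Their Propositions 4 and 5 give $\sqrt n$ rates at a fixed distribution, the second under a coverage condition on the slices. Three questions are left open. How well can any method do when the signal is weak and the dimensions grow? How much harder is the central mean envelope? How many slices are needed?

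We answer the first two with the rate in the Summary, under Conditions 1–3 below. If $r\ge2u\ge4$ and $\lambda\le cu^{-\max(1,2s/p)}$, uniformly consistent estimation is possible exactly when $n$ is of larger order than
$$n_0=\frac{ru}{\lambda}+\frac{(ru)^{1/2}}{\lambda^{1+p/(4s)}},\qquad n_1=\frac{ru}{\lambda}+\frac{r^{1/2}u}{\lambda^{1+p/(4s)}} \tag{2}$$
for the martingale difference divergence envelope and the central mean envelope, respectively. For the third question, we show that order $\lambda^{-p/(2s)}$ fixed slices suffice and, already for $u=2$, are necessary.

We know of no published minimax rates for either envelope. Jacobson (2025) studies a kernel estimator of a nonparametric envelope and its regression function. The closest minimax results are for sliced inverse regression. Lin et al. (2021) and Huang et al. (2023) obtain the analogue of the term $ru/(n\lambda)$, the latter for growing structural dimension. Their upper bounds assume that a limited number of slices captures the signal, and no second term arises. A two-term rate of our form appears for singular subspaces of a rectangular matrix in Cai & Zhang (2018). Agterberg (2026) estimates the common column space of many noisy low-rank matrices, where the minimax lower bound is of first order and the second-order barrier is computational.

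An envelope is not the column space of a low-rank signal. Its complement may carry unknown heteroscedasticity much stronger than the signal, and the envelope is distinguished only by commuting with the covariances and containing the mean. Our upper bound handles this with no smoothness assumption on the complement and no loss in $u$.

Several tools are borrowed. The lower bound combines sign mixtures of bumps (Ingster & Suslina, 2003) with the van Trees argument under Haar measure of Wahl (2021). The estimator uses estimated instruments (Newey, 1990) and medians of means (Lugosi & Mendelson, 2019), analysed through the Vapnik–Chervonenkis dimension as in Depersin (2020). Commutators are used for simultaneous block diagonalization by Maehara & Murota (2011). All proofs are in the Appendix.

## 2. Brief review of the two envelopes

Write $m(x)=E(Y\mid X=x)-E(Y)$, $\Sigma(x)=\operatorname{cov}(Y\mid X=x)$ and $\Sigma=E\{\Sigma(X)\}$. Put $\Sigma_0(x)=\Sigma$ and $\Sigma_1(x)=\Sigma(x)$. Let $\mathcal E_j$ be the smallest subspace that contains $m(x)$ and is invariant under $\Sigma_j(x)$ for almost every $x$. Then $\mathcal E_0$ is the martingale difference divergence envelope, $\mathcal E_1$ is the central mean envelope, and $\mathcal E_0\subseteq\mathcal E_1$. Once $j$ is fixed, $P$ is the projection onto $\mathcal E_j$ and $Q=I-P$.

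We work from this definition, because the sum of pointwise envelopes in Proposition 1 of Zhang et al. (2020) can be too small. For example, let $m(x)$ be a nonconstant multiple of $e_1\in\mathbb R^3$ and
$$\Sigma(x)=I+a(x)(e_1e_2^{\rm T}+e_2e_1^{\rm T})+b(x)(e_2e_3^{\rm T}+e_3e_2^{\rm T}),$$
with $a$ and $b$ small, nonzero and of disjoint support. The sum is $\operatorname{span}(e_1,e_2)$, whereas $\mathcal E_1=\mathbb R^3$.

## 3. Lower bounds

### 3.1. Signal strength and the classes of distributions

Let $[A,B]=AB-BA$. We say that a symmetric matrix $T$ is supported on $\mathcal S$ if $T=P_{\mathcal S}TP_{\mathcal S}$.

**Definition 1.** *The signal strength of $\mathcal E_j$ is the minimum of*
$$\mathcal D_j(T)=E|Tm(X)|^2+E\|[T,\Sigma_j(X)]\|_{\rm F}^2$$
*over symmetric $T$ supported on $\mathcal E_j$ with $\|T\|_{\rm F}=1$.*

**Lemma 1.** *Let $\mathcal S$ contain $m(x)$ and be invariant under $\Sigma_j(x)$ for almost every $x$. Then $\mathcal S=\mathcal E_j$ if and only if $\mathcal D_j(T)>0$ for every nonzero symmetric $T$ supported on $\mathcal S$.*

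Thus every nonzero envelope has positive signal strength. When $T$ is a projection, $\mathcal D_j(T)$ measures how far the defining conditions are violated by deleting its range from the envelope. When $\Sigma_j(x)$ is a multiple of $I$, the signal strength is the smallest nonzero eigenvalue of $\operatorname{cov}\{E(Y\mid X)\}$, as in sliced inverse regression.

Fix $p\ge1$, $s>0$, $L>0$, $\kappa\ge10$ and $\alpha\in(0,1)$. All constants $c,C$, with or without subscripts, are positive and depend only on these five numbers. Let $\varepsilon=Y-E(Y\mid X)$, and let $\|\cdot\|_{(s)}$ be the $L^2$-Sobolev norm of order $s$ on $[0,1]^p$, with squares summed over coordinates.

*Condition* 1. The predictor has a density on $[0,1]^p$ lying between $1/\kappa$ and $\kappa$.

*Condition* 2. For all unit vectors $v$ and matrices $A$, almost surely,
$$|m(X)|\le\kappa,\qquad E\big[\exp\{(v^{\rm T}\varepsilon)^2/\kappa^2\}\mid X\big]\le2,\qquad \operatorname{var}(\varepsilon^{\rm T}A\varepsilon\mid X)\le\kappa^2\|A\|_{\rm F}^2 .$$
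In addition, $\operatorname{var}[\operatorname{tr}\{AQ\Sigma(X)P\}]\le\kappa^2\|A\|_{\rm F}^2$.

*Condition* 3. For all unit $v\in\mathcal E_j$, $\|v^{\rm T}m\|_{(s)}\le L$ and $\|\{\Sigma_j(\cdot)-\Sigma\}v\|_{(s)}\le L$.

The two conditional moment bounds in Condition 2 hold for normal errors with bounded covariance. Its last requirement is automatic when $j=1$ or $\mathcal E_0=\mathcal E_1$. Condition 3 does not restrict $Q\Sigma(x)Q$.

Let $\mathcal P_j$ be the class of distributions satisfying Conditions 1–3 for which $\mathcal E_j$ has dimension $u$ and signal strength at least $\lambda$. We observe $n$ independent copies of $(X,Y)$. An estimator is a data-dependent projection $\hat P$ of rank $u$. Define
$$\rho_j^2=\frac{ru}{n\lambda}\Big(1+\frac{u^j\lambda^{-p/(2s)}}{n\lambda}\Big).$$

### 3.2. The minimax lower bound

**Theorem 1.** *There is a constant $c$ such that, if $r\ge2u\ge4$ and $\lambda\le cu^{-\max(1,2s/p)}$, then for $j\in\{0,1\}$, every $n$ and every estimator,*
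$$\sup_{\mathcal P_j}\operatorname{pr}\big\{\|\hat P-P\|_{\rm F}\ge c\min(\rho_j,u^{1/2})\big\}\ge1-\alpha .$$
*The bound holds even when $X$ is uniform and $Q\Sigma(x)Q=Q$. For $j=1$ it also holds when $m(\cdot)$ and $\mathcal E_0$ are known.*

Hence assuming constant immaterial variation, as in equation (11) of Zhang et al. (2020), does not improve the rate. Neither does a perfect first stage in their two-part procedure.

### 3.3. Coordinate representation of a least favourable example

Divide $[0,1]^p$ into $K=k^p$ equal cubes, and let $h=h(x)$ index the cube containing $x$. Fix a smooth $\psi$ with compact support in $(0,1)^p$, $|\psi|\le1$, $\int\psi=0$ and $\omega=\int\psi^2>0$. Let $\psi_k$ equal a translate of $\psi(k\,\cdot)$ on each cube.

Take $(w,d)=(0,u)$ if $j=0$, and $(w,d)=(\lceil u/2\rceil,\lfloor u/2\rfloor)$ if $j=1$. Put $w_+=\max(w,1)$ and $q=r-u$. The parameters are an orthogonal matrix $O=(\gamma_1,\ldots,\gamma_d,\eta_1,\ldots,\eta_q)$ and sign vectors $\xi_{hb}\in\{\pm1\}^{w_+}$, for $h\le K$ and $b\le d$. For $j=1$ we also fix known vectors $\zeta_h\in\{\pm1\}^w$ such that $K^{-1}\sum_h\zeta_h\zeta_h^{\rm T}$ has eigenvalues in $[1/4,4]$.

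Let $X$ be uniform, let $W\sim N(0,I_w)$ be independent of $X$, and set
$$Y=\begin{pmatrix}\delta\psi_k(X)\zeta_h+W\\ Z\end{pmatrix}.$$
The first block is absent when $j=0$. With $\phi$ the standard normal density, $Z\in\mathbb R^{d+q}$ has conditional density
$$\phi(z)\prod_{b=1}^d\{1+g_b(X,W)\sin(\gamma_b^{\rm T}z)\},\qquad g_b=\begin{cases}\delta\psi_k(X)\,\xi_{hb},&j=0,\\ \delta\psi_k(X)\sin(\xi_{hb}^{\rm T}W/\sqrt w),&j=1.\end{cases} \tag{3}$$

**Lemma 2.** *Under the assumptions of Theorem 1, we can choose $\delta=C_1\lambda^{1/2}$ and $k=\lfloor c_1\lambda^{-1/(2s)}\rfloor\ge1$ so that $u\delta^2\le1/4$, the $\zeta_h$ exist, and the following holds. If the signs are independent and uniform, then with probability at least $1-\alpha/2$, for every $O$, the distribution lies in $\mathcal P_j$ and $\mathcal E_j=\mathbb R^w\oplus\operatorname{span}(\gamma_1,\ldots,\gamma_d)$.*

The example explains the factor $u$. When $j=0$, the direction $\gamma_b$ reveals itself through one unknown sign in each cube. When $j=1$, it does so through its covariances with about $u/2$ other responses. The same signal is then spread over about $u/2$ times as many unknown signs.

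For $j=1$, the mean is known and $\mathcal E_0=\mathbb R^w$. If also $u=2$, the covariance of $Z$ is the identity in every slice. The population version of the second-stage criterion (12) of Zhang et al. (2020) is then constant, so an optimal method has to use the cross-covariances as well.

### 3.4. The number of slices

**Proposition 1.** *There is a constant $c$ with the following property. Let $u=2$, $r\ge3$ and $\lambda\le c$. Partition $[0,1]^p$ into at most $c\lambda^{-p/(2s)}$ measurable sets, and let $J$ label the set containing $X$. Then $\mathcal P_1$ contains two distributions with infinitely differentiable $m(\cdot)$ and $\Sigma(\cdot)$, the same $\mathcal E_0$ and the same law of $(J,Y)$, whose central mean envelopes are at Frobenius distance $\sqrt2$.*

For every $n$, an estimator based on labels, responses and the true $\mathcal E_0$ therefore has error at least $2^{-1/2}$ with probability at least $1/2$ under one of the two distributions. In particular, smoothness does not ensure the coverage condition for any partition chosen in advance.

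If $r$ is fixed and $s<p/4$, then $\lambda^{-p/(2s)}/n_1\to\infty$ as $\lambda\to0$. Near the smallest feasible sample size, a fixed slicing scheme must then have many more slices than observations.

## 4. Estimation procedure

### 4.1. Some intuition

Let $N=\lfloor n/4\rfloor$. Form $2N$ disjoint pairs $\{(X,Y),(X',Y')\}$ and split them into two samples of $N$ pairs. Use $H=k^p$ equal cubes as slices. From each pair retain the label $J$ of $X$ and the vector $\tilde Y=(1,(Y-Y')^{\rm T})^{\rm T}$. Put
$$R_h=H\,E\{1(J=h)\tilde Y\tilde Y^{\rm T}\},\qquad \bar P_{\mathcal S}=\operatorname{diag}(1,P_{\mathcal S}),\qquad\bar Q_{\mathcal S}=I-\bar P_{\mathcal S}.$$

For sequences of matrices, write $\langle A,B\rangle_H=H^{-1}\sum_h\operatorname{tr}(A_h^{\rm T}B_h)$, with norm $\|\cdot\|_H$. If $j=1$, let $A^\circ=A$. If $j=0$, obtain $A^\circ$ by replacing the lower right $r\times r$ block of each $A_h$ by its average over $h$. The map $A\mapsto A^\circ$ is an orthogonal projection.

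At $\mathcal S=\mathcal E_j$ we have $\bar Q_{\mathcal S}R_h^\circ\bar P_{\mathcal S}=0$ for every $h$. This is a very large system of equations, most of which may carry only noise. We use the first sample to select combinations of the equations from a family with only $O(ru)$ parameters. The second sample then tests these combinations.

### 4.2. The estimator

Let $\hat R_h=HN^{-1}\sum_i1(J_i=h)\tilde Y_i\tilde Y_i^{\rm T}$, computed from the first sample. Let $\mathcal A$ consist of the sequences
$$\Psi_h=A\{\Theta\odot(B^{\rm T}\hat R_h^\circ B)\}B^{\rm T},\qquad A,B\in\mathbb R^{(r+1)\times(u+1)},\quad\Theta\in\mathbb R^{(u+1)\times(u+1)},$$
that satisfy $\Psi=\Psi^\circ$ and $\|\Psi\|_H\le1$. Here $\odot$ is the entrywise product.

Divide the second sample into an odd number $M$ of blocks of size $\lfloor N/M\rfloor$. Let $\hat\mu(\mathcal S,\Psi)$ be the median of the block averages of $\tilde Y^{\rm T}\bar Q_{\mathcal S}\Psi_J\bar P_{\mathcal S}\tilde Y$. We take $\hat P$ to be the projection onto a measurably chosen
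$$\hat{\mathcal S}\in\mathop{\arg\min}_{\dim\mathcal S=u}\ \sup_{\Psi\in\mathcal A}|\hat\mu(\mathcal S,\Psi)|. \tag{4}$$

### 4.3. Rate of convergence

**Theorem 2.** *There are constants $C_0\ge1$, $c$ and $C$ with the following property. Let $1\le u<r$, $\lambda\le1$ and $\rho_j\le c$. Take $C_0\le k\lambda^{1/(2s)}\le2C_0$, and let $M$ be the smallest odd integer exceeding $C_0ru$. Then the estimator* (4) *satisfies*
$$\sup_{\mathcal P_j}\operatorname{pr}\big(\|\hat P-P\|_{\rm F}>C\rho_j\big)\le\alpha .$$

**Corollary 1.** *Along any sequence of problems satisfying the assumptions of Theorem 1 for $\alpha=1/2$, the envelope $\mathcal E_j$ can be estimated consistently in Frobenius norm, uniformly over $\mathcal P_j$, if and only if $n/n_j\to\infty$, where $n_j$ is given in* (2).

The two sample sizes have the same order when $\lambda^{-p/(2s)}\le r$. Their ratio is of order $u^{1/2}$ when $\lambda^{-p/(2s)}\ge ru$. In the worst case, therefore, the martingale difference divergence envelope is easier in order of magnitude only when its dimension grows and the signal is weak enough to hide at a fine scale.

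## 5. Discussion

Theorems 1 and 2 match in $n$, $r$, $u$ and $\lambda$ without logarithmic factors, for $r\ge2u\ge4$, $\lambda\le cu^{-\max(1,2s/p)}$ and $\rho_j\le c$. For larger $\rho_j$ we prove only the lower bound.

The distributions (3) are not conditionally normal, and we have not determined the rate under normality. Proposition 1 concerns partitions fixed in advance. The estimator (4) requires a nonconvex minimax optimization and uses $u$, $\lambda$ and $s$. Whether its rate can be attained in polynomial time remains open.

## Appendix

### A.1. Preliminaries

Write $\|\cdot\|_2$ for the $L^2$ norm under the law of $X$. We use two standard Sobolev inequalities on the cube. For $s\le1$, averaging $g$ over cubes of side $1/k$ changes it by at most $Ck^{-s}\|g\|_{(s)}$ in $L^2$. For $0<t<s$, $\|g\|_{(t)}\le C\|g\|_2^{1-t/s}\|g\|_{(s)}^{t/s}$. Both extend to vector-valued functions with the same constants.

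Let $\Pi$ be conditional expectation given the cube containing $X$. Then
$$\|g\|_2\le2\|\Pi g\|_2+Ck^{-s}\|g-Eg\|_{(s)}. \tag{A1}$$
To see this, put $g_0=g-Eg$, so that $g-\Pi g=g_0-\Pi g_0$ and $\|g_0\|_2\le\|g\|_2$. The case $s\le1$ follows from the first inequality. For $s>1$, the two inequalities and Young's inequality give
$$\|g_0-\Pi g_0\|_2\le C\|g_0\|_2^{1-1/s}\{k^{-s}\|g_0\|_{(s)}\}^{1/s}\le\tfrac12\|g\|_2+Ck^{-s}\|g_0\|_{(s)}.$$
Bounds of this type are familiar in goodness-of-fit testing (Arias-Castro et al., 2018).

For vectors $a_h$ and $l\in\{1,2\}$, differentiation gives, for integer $s$,
$$\|\psi_k^l\,a_{h(\cdot)}\|_{(s)}\le Ck^s\Big(K^{-1}\sum_h|a_h|^2\Big)^{1/2}. \tag{A2}$$
This includes $s=0$, and interpolation extends it to all $s>0$.

*Proof of Lemma* 1. Suppose that $\mathcal S=\mathcal E_j$ and $\mathcal D_j(T)=0$. Then $\mathcal S\cap\ker T$ contains $m(x)$ and is invariant under $\Sigma_j(x)$, so minimality gives $T=0$. If $\mathcal S\ne\mathcal E_j$, then $T=P_{\mathcal S}-P$ is nonzero and has $\mathcal D_j(T)=0$. ∎

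### A.2. Proof of Lemma 2

Assume for now that $u\delta^2\le1/4$ and that $K/u$ exceeds a large constant.

*The signs.* Let $\xi_h$ be the $d\times w_+$ matrix with rows $\xi_{hb}^{\rm T}$. For $j=1$, let $N_h$ have zero diagonal and off-diagonal entries $\sinh(\xi_{hb}^{\rm T}\xi_{hb'}/w)$. Since $|\sinh t|\le|t|\sinh1$ on $[-1,1]$, we have $E\|N_h\|_{\rm F}^2\le2d$.

An $a\times b$ matrix of independent uniform signs, with $a\ge b$, has all singular values within $C(\sqrt b+t)$ of $\sqrt a$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Hence the $\zeta_h$ exist. Using Markov's inequality as well, with probability at least $1-\alpha/2$,
$$\tfrac14I\le\frac1{Kw_+}\sum_h\xi_h\xi_h^{\rm T}\le4I,\qquad\frac1{Kd}\sum_h\xi_h^{\rm T}\xi_h\le4I,\qquad\frac1K\sum_h\|N_h\|_{\rm F}^2\le Cd. \tag{A3}$$
The last bound is needed only for $j=1$. Fix signs satisfying (A3), and put $\Gamma=(\gamma_1,\ldots,\gamma_d)$.

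*The case $j=0$.* The density $\phi(z)(1+g\sin z)$ has mean $e^{-1/2}g$ and second moment one. Therefore
$$m(x)=e^{-1/2}\delta\psi_k\Gamma\xi_h,\qquad\Sigma(x)=I-e^{-1}\delta^2\psi_k^2\Gamma\Gamma^{\rm T}.$$
By (A3), $\mathcal D_0(T)\ge c\delta^2\|T\|_{\rm F}^2$ for $T$ supported on $\operatorname{span}(\Gamma)$. By (A2), the norms in Condition 3 are at most $C\delta k^s$.

*The case $j=1$.* Here $E(Z\mid X)=0$, because $g_b$ is odd in $W$. Standard normal variables $U,U'$ with correlation $t$ satisfy $E(\sin U\sin U')=e^{-1}\sinh t$. Thus, in the coordinates $(W,\Gamma^{\rm T}Z)$,
$$\Sigma(x)-I=\begin{pmatrix}0&G^{\rm T}\\G&e^{-2}\delta^2\psi_k^2N_h\end{pmatrix},\qquad G=e^{-1}\delta\psi_k\,\xi_h/\sqrt w .$$
All other entries of $\Sigma(x)-I$ vanish. Since $E(G)=0$, we have $\mathcal E_0=\mathbb R^w$.

For unit $v\in\mathbb R^w\oplus\operatorname{span}(\Gamma)$, (A2), (A3) and $\delta^2\sqrt d\le\delta$ give
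$$\|\{\Sigma(\cdot)-I\}v\|_2\le C\delta,\qquad\|\{\Sigma(\cdot)-I\}v\|_{(s)}\le C\delta k^s,\qquad\|v^{\rm T}m\|_{(s)}\le C\delta k^s.$$
Split a symmetric $T$ supported on this subspace as $T'+T''$, where $T''$ is its diagonal block on $\operatorname{span}(\Gamma)$. Then
$$\|Tm\|_2\ge c\delta\|T'\|_{\rm F},\qquad\|[T',\Sigma(\cdot)]\|_2\le C\delta\|T'\|_{\rm F},\qquad\|[T'',\Sigma(\cdot)]\|_2\ge c\delta\|T''\|_{\rm F}. \tag{A4}$$
The first bound uses the choice of the $\zeta_h$. The second follows by diagonalizing $T'$. The third uses the lower left block $T''G$ and (A3). Together they give $\mathcal D_1(T)\ge c\delta^2\|T\|_{\rm F}^2$. In both cases Lemma 1 now identifies $\mathcal E_j$.

*Condition* 2. We have $|m(x)|\le1/2$ and $Q\Sigma(x)P=0$. Given $X$, the likelihood ratio of $(W,Z)$ to the standard normal law has second moment at most $(1+\delta^2)^d\le e^{1/4}$. The vector $\varepsilon$ is a translate of $(W,Z)$ by at most $1/2$. The Cauchy–Schwarz inequality therefore gives the sub-Gaussian bound for $\kappa\ge10$.

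Under the normal law, $\varepsilon^{\rm T}A\varepsilon$ has variance at most $3\|A\|_{\rm F}^2$. Its fourth central moment is at most $81$ times its squared variance, by hypercontractivity for polynomials of degree two. A second use of the Cauchy–Schwarz inequality gives $\operatorname{var}(\varepsilon^{\rm T}A\varepsilon\mid X)\le27e^{1/8}\|A\|_{\rm F}^2\le\kappa^2\|A\|_{\rm F}^2$.

*The constants.* Choose $C_1$ so that the signal strength is at least $\lambda$. Next choose $c_1$ so that $C\delta k^s\le L$. Finally, take $c$ in Theorem 1 small enough to secure the two assumptions made at the start of the proof. ∎

### A.3. Proof of Theorem 1

Give $O$ the Haar distribution and, independently, make the signs uniform. Expectations in this proof are under the joint law of parameters and data.

*Step* 1: *the score.* The data are equivalent to $(X_i,W_i,Z_i)_{i\le n}$. After averaging over the signs, their likelihood relative to uniform $X$ and standard normal $(W,Z)$ is
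$$\Lambda_O=\prod_{b=1}^dE_\xi\prod_{i=1}^n\{1+g_b(X_i,W_i)\sin(\gamma_b^{\rm T}Z_i)\}.$$
Let $\partial_{ab}$ be the derivative along the rotation for which $\partial_{ab}\gamma_b=\eta_a$, $\partial_{ab}\eta_a=-\gamma_b$, and the other columns are fixed. Then
$$U_{ab}=\partial_{ab}\log\Lambda_O=\sum_i(\eta_a^{\rm T}Z_i)\frac{\bar g_i\cos(\gamma_b^{\rm T}Z_i)}{1+\bar g_i\sin(\gamma_b^{\rm T}Z_i)}.$$
Here $\bar g_i$ is the posterior mean of $g_b(X_i,W_i)$ given $O$, $(X_i,W_i)$ and $\mathcal F_i=\{(X_l,W_l,\gamma_b^{\rm T}Z_l):l\ne i\}$. Given $O$, the variables $\eta_a^{\rm T}Z_i$ are independent standard normals, independent of the other factors in the sum. Since $|\bar g_i|\le1/2$, we obtain $E(U_{ab}^2)\le4nE(\bar g_1^2)$.

*Step* 2: *the information.* We claim that
$$E(\bar g_1^2)\le\delta^2\min\{1,\,2n\delta^2/(Kw_+)\}. \tag{A5}$$
The first bound is immediate. For the second, condition on $O$ and $X_1$, and write $\sigma=\xi_{hb}$ for the sign vector of the cube containing $X_1$.

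When $j=1$, the addition formula gives
$$\sin(\sigma^{\rm T}W_1/\sqrt w)=\sum_{|A|\text{ odd}}c_A\sigma_A,\qquad c_A=\pm\prod_{l\in A}\sin(W_{1l}/\sqrt w)\prod_{l\notin A}\cos(W_{1l}/\sqrt w),$$
where $\sigma_A=\prod_{l\in A}\sigma_l$. The $c_A$ are orthogonal in $L^2$, are independent of $(\sigma,\mathcal F_1)$, and satisfy $\sum_Ac_A^2\le1$. When $j=0$, the expansion consists of the single term $\sigma_1$. In both cases Jensen's inequality gives
$$E(\bar g_1^2)\le\delta^2\max_{A\neq\emptyset}E\{E(\sigma_A\mid\mathcal F_1)^2\}\le\delta^2\max_lE\{E(\sigma_l\mid\mathcal F_1,\text{ all other signs})^2\}.$$

Fix the other signs, and let $f_\pm$ be the densities of $\mathcal F_1$ for $\sigma_l=\pm1$. The last expectation is then
$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int(f_+^{1/2}-f_-^{1/2})^2 .$$
Squared Hellinger distance is subadditive over independent observations. One observation contributes at most $E(g_+-g_-)^2/2$, where $g_\pm$ are the two versions of $g_b$. These differ only on one cube. There they differ by at most $2\delta$ if $j=0$, and by at most $2\delta/\sqrt w$ times the absolute value of a coordinate of $W$ if $j=1$. The contribution is therefore at most $2\delta^2/(Kw_+)$, which proves (A5).

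Since $w_+\ge u^j/2$ and $K\ge c\lambda^{-p/(2s)}$, it follows that
$$E(U_{ab}^2)\le Cru/\rho_j^2. \tag{A6}$$

*Step* 3: *integration by parts.* We localize the argument of Wahl (2021) to obtain a bound in probability. Regard $\gamma_b$ and $\eta_a$ as vectors in $\mathbb R^r$. Let $P$ project onto $\mathbb R^w\oplus\operatorname{span}(\Gamma)$, and put
$$\tau=\tfrac12\|\hat P-P\|_{\rm F}^2=\sum_a\eta_a^{\rm T}\hat P\eta_a\le u,\qquad F_{ab}=\eta_a^{\rm T}\hat P\gamma_b.$$
For fixed data, $\partial_{ab}\tau=-2F_{ab}$ and $\partial_{ab}F_{ab}=\eta_a^{\rm T}\hat P\eta_a-\gamma_b^{\rm T}\hat P\gamma_b$. Since $\sum_b\gamma_b^{\rm T}\hat P\gamma_b\ge d-\tau$,
$$-\sum_{a,b}\partial_{ab}F_{ab}\ge qd-r\tau,\qquad\sum_{a,b}F_{ab}^2\le\tau .$$

For $t>0$, let $\chi=(1+\tau/t)^{-1/2}$, and let $\chi'$ be its derivative in $\tau$. By invariance of Haar measure, $\partial_{ab}(\chi F_{ab}\Lambda_O)$ integrates to zero over $O$. Using $2\tau\chi'\ge-\chi$, we get
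$$\sum_{a,b}E(\chi F_{ab}U_{ab})=\sum_{a,b}E(-\chi\,\partial_{ab}F_{ab}+2\chi'F_{ab}^2)\ge(qd-1)E(\chi)-rE(\chi\tau).$$
Now $\chi^2\tau\le t$. Hence $\chi\tau\le(tu)^{1/2}$, and by (A6) the left-hand side is at most $C(t\,qd\,ru)^{1/2}/\rho_j$. Also $qd\ge\max(2,ru/6)$. Therefore
$$\operatorname{pr}(\tau\le t)\le\sqrt2\,E(\chi)\le Ct^{1/2}(u^{-1/2}+\rho_j^{-1}).$$
This is at most $\alpha/2$ when $t$ is a small multiple of $\min(u,\rho_j^2)$. Removing the signs excluded by Lemma 2 costs at most another $\alpha/2$. Some member of $\mathcal P_j$ therefore satisfies the stated bound. The final assertions of the theorem are properties of the example. ∎

### A.4. Proof of Proposition 1

Take $X$ uniform, with $\delta=C_1\lambda^{1/2}$ and $k=\lfloor c_1\lambda^{-1/(2s)}\rfloor$. For small $c$, we have $\delta^2\le1/8$ and at most $K/2$ sets in the partition.

For $a\in[-1,1]^K$, put $g(x)=\delta\psi_k(x)a_{h(x)}$. The vectors $a$ for which $g$ integrates to zero over every set of the partition form a nonempty polytope, defined within the cube by at most $K/2$ equations. Choose a vertex. It has at least $K/2$ coordinates equal to $\pm1$, so $E\{g(X)^2\}\ge\omega\delta^2/2$.

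Let $f=\delta\psi_k$. For $\gamma\in\{e_2,e_3\}$, give $Y$ the conditional density
$$\phi(y)\{1+f(x)\sin y_1+g(x)\sin y_1\sin(\gamma^{\rm T}y)\}.$$
The law of $(J,Y)$ does not depend on $\gamma$. Moreover,
$$m=e^{-1/2}fe_1,\qquad\Sigma(x)=I-e^{-1}f^2e_1e_1^{\rm T}+e^{-1}g\,(e_1\gamma^{\rm T}+\gamma e_1^{\rm T}).$$
As $E\{g(X)\}=0$, we have $\mathcal E_0=\operatorname{span}(e_1)$.

The bounds (A4) hold with $\Gamma=\gamma$. Thus $\mathcal E_1=\operatorname{span}(e_1,\gamma)$, with signal strength at least a constant times $\delta^2$. The likelihood ratio to the normal law has second moment at most $1+2\delta^2\le e^{1/4}$. Conditions 2 and 3, and the choice of constants, now follow as in §A.2. ∎

### A.5. Three lemmas for the upper bound

Assume the conditions of Theorem 2. Taking $c$ small makes $N/M$ and $N\lambda/u^2$ as large as we wish. Throughout, $T$ and $T'$ are symmetric and supported on $\mathcal E_j$, and $T$ is identified with $\operatorname{diag}(0,T)$. Write $\bar P=\bar P_{\mathcal E_j}$ and $\bar Q=I-\bar P$.

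Given $X$, the vector $\tilde Y$ is sub-Gaussian with bounded constant, and
$$E(\tilde Y\tilde Y^{\rm T}\mid X)=\begin{pmatrix}1&m(X)^{\rm T}\\m(X)&\Sigma(X)+m(X)m(X)^{\rm T}+\operatorname{cov}(Y)\end{pmatrix}.$$
Each slice has probability between $1/(\kappa H)$ and $\kappa/H$. Hence $\|R_h^\circ\|_{\rm op}\le C$. Also, $R_h^\circ$ commutes with $\bar P$.

**Lemma A1.** *If $C_0$ is large enough, then $\|[T,R^\circ]\|_H\ge c\lambda^{1/2}\|T\|_{\rm F}$ for all $T$.*

*Proof.* Let $a=\|[T,R^\circ]\|_H$. Diagonalizing $T$ and using Condition 3 gives
$$\|Tm\|_{(s)}\le L\|T\|_{\rm F},\qquad\|[T,\Sigma_j(\cdot)-\Sigma]\|_{(s)}\le2L\|T\|_{\rm F}.$$
The first column of $[T,R^\circ]$ shows that $\|\Pi Tm\|_2\le Ca$. By (A1), $\|Tm\|_2\le Ca+Ck^{-s}\|T\|_{\rm F}$.

Let $B(x)=[T,\Sigma(x)+m(x)m(x)^{\rm T}]$, so that $EB=[T,\operatorname{cov}(Y)]$. For $j=1$, the lower right block gives $\|\Pi B\|_2\le\|\Pi B+EB\|_2\le Ca$. For $j=0$, it gives $\|EB\|_{\rm F}\le a$. Since $\|[T,mm^{\rm T}]\|_{\rm F}\le2\kappa|Tm|$, in both cases
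$$\|\Pi[T,\Sigma_j(\cdot)]\|_2\le Ca+2\kappa\|Tm\|_2.$$
A second use of (A1) yields $\lambda^{1/2}\|T\|_{\rm F}\le\mathcal D_j(T)^{1/2}\le Ca+Ck^{-s}\|T\|_{\rm F}$. The last term can be absorbed because $k^{-s}\le C_0^{-s}\lambda^{1/2}$. ∎

**Lemma A2.** *Let $\Xi_h=\bar P(\hat R_h^\circ-R_h^\circ)\bar P$. With probability at least $1-\alpha/2$, for all $T$,*
$$|\langle[T,\Xi],[T,R^\circ]\rangle_H|\le CuN^{-1/2}\|T\|_{\rm F}\|[T,R^\circ]\|_H, \tag{A7}$$
$$\|[T,\Xi]\|_H^2\le CN^{-1}(u^jH+u^2)\|T\|_{\rm F}^2 . \tag{A8}$$

*Proof.* Put $z_i=\bar P\tilde Y_i$, which lies in a space of dimension $u+1$.

For (A7), fix $T$ and $T'$ with $\|T\|_{\rm F}=\|[T',R^\circ]\|_H=1$. The sequence $A_h=[T,[T',R_h^\circ]]$ satisfies $A=A^\circ$, so
$$\beta(T,T')=\langle[T,\Xi],[T',R^\circ]\rangle_H=N^{-1}\sum_i\{z_i^{\rm T}A_{J_i}z_i-E(z_i^{\rm T}A_{J_i}z_i)\}.$$
The nuclear norm of $A_h$ is at most $2a_h$, where $a_h=\|[T',R^\circ_h]\|_{\rm F}$. We have $E(a_J^2)\le\kappa$, and Lemma A1 gives $a_h\le C\lambda^{-1/2}$. The singular value decomposition of $A_h$ and sub-Gaussianity then give
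$$E|z^{\rm T}A_Jz|^l\le l!\,C^lE(a_J^l)\le l!\,C^l\lambda^{-(l-2)/2}\qquad(l\ge2).$$
By Bernstein's inequality, $|\beta|\le C\{(t/N)^{1/2}+t/(N\lambda^{1/2})\}$ except with probability $2e^{-t}$.

The unit spheres of the two norms have $1/4$-nets of size at most $9^{u^2}$. The supremum of the bilinear form $|\beta|$ is at most twice its maximum over these nets. Taking $t=Cu^2$ and using $N\lambda\ge u^2$ proves (A7) with probability at least $1-\alpha/4$.

For (A8), let $y_i=z_i$ if $j=1$ and $y_i=1$ if $j=0$. Put $\nu=u^j$ and
$$U_{ih}=1(J_i=h)z_iy_i^{\rm T}-E\{1(J_i=h)z_iy_i^{\rm T}\},\qquad G_{il}=\sum_hU_{ih}U_{lh}^{\rm T},\qquad G=\frac H{N^2}\sum_{i,l}G_{il}.$$
For $j=1$, $G=H^{-1}\sum_h\Xi_h^2$, so $\|[T,\Xi]\|_H^2\le4\|G\|_{\rm op}\|T\|_{\rm F}^2$. For $j=0$, the same bound covers the first row and column. The pooled block then adds at most $4\|T\|_{\rm F}^2$ times its squared Frobenius norm, whose expectation is at most $Cu^2/N$.

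It remains to bound $G$. Sub-Gaussian moments give
$$\|E(G_{11})\|_{\rm op}\le\|E(|y|^2zz^{\rm T})\|_{\rm op}\le C\nu,\qquad E\|G_{11}\|_{\rm F}^2\le Cu^2\nu^2 .$$
The second bound uses $\|G_{11}\|_{\rm F}\le2|z_1|^2|y_1|^2+2E(|z|^2|y|^2)$. The matrix $G_{12}$ is the doubly centred version of $1(J_1=J_2)(y_1^{\rm T}y_2)z_1z_2^{\rm T}$, so
$$E\|G_{12}\|_{\rm F}^2\le E\{1(J_1=J_2)(y_1^{\rm T}y_2)^2|z_1|^2|z_2|^2\}\le Cu^2\nu/H .$$
Off-diagonal terms from different unordered pairs are uncorrelated. Hence
$$E\|G\|_{\rm op}\le\frac{CH}{N^2}\big\{N\nu+N^{1/2}u\nu+Nu(\nu/H)^{1/2}\big\}\le\frac{C(\nu H+u^2)}N,$$
where we used $N\ge u^2$. Markov's inequality completes the proof. ∎

**Lemma A3.** *Let $C_0$ be large enough. Conditionally on the first sample, with probability at least $1-\alpha/2$, for all $u$-dimensional $\mathcal S$ and all $\Psi\in\mathcal A$,*
$$|\hat\mu(\mathcal S,\Psi)-\langle\Psi,\bar Q_{\mathcal S}R^\circ\bar P_{\mathcal S}\rangle_H|\le C(ru/n)^{1/2}(1+\|P_{\mathcal S}-P\|_{\rm F}).$$

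*Proof.* Since $\Psi=\Psi^\circ$, the variable $\tilde Y^{\rm T}\bar Q_{\mathcal S}\Psi_J\bar P_{\mathcal S}\tilde Y$ has mean $\langle\Psi,\bar Q_{\mathcal S}R^\circ\bar P_{\mathcal S}\rangle_H$. Given $(X,X')$, expand it into linear, bilinear and quadratic terms in the two independent errors. Condition 2 bounds its conditional variance by $C\|\Psi_J\|_{\rm F}^2$, whose expectation is at most $C$.

Its conditional mean is $\operatorname{tr}(\Psi_J^{\rm T}\bar Q_{\mathcal S}S\bar P_{\mathcal S})$, where $S=E(\tilde Y\tilde Y^{\rm T}\mid X,X')$ has bounded operator norm. Replacing $\mathcal S$ by $\mathcal E_j$ changes this by at most $C\|\Psi_J\|_{\rm F}\|P_{\mathcal S}-P\|_{\rm F}$. Moreover,
$$\bar QS\bar P=\operatorname{diag}[0,\;Q\{\Sigma(X)+\Sigma(X')\}P].$$
This vanishes for $j=1$. For $j=0$, it is paired with the constant block of $\Psi$, and the resulting variance is bounded by the last part of Condition 2. Each block average therefore has standard deviation at most $\varsigma=C(M/N)^{1/2}(1+\|P_{\mathcal S}-P\|_{\rm F})$.

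Consider the events that a block average lies above, or below, a threshold. Each is given by the sign of a polynomial of degree at most nine in $A$, $B$, $\Theta$, a basis of $\mathcal S$ and the threshold. There are at most $Cru$ real parameters.

Sets defined by the sign of a polynomial of degree $l$ in $D$ parameters have Vapnik–Chervonenkis dimension at most $2D\log_2(12l)$ (Anthony & Bartlett, 1999, Theorem 8.3). For a class of dimension $v$, the expected largest difference between the empirical frequency in $M$ independent trials and the probability is at most $C(v/M)^{1/2}$ (Vershynin, 2018, Theorem 8.3.23). For large $C_0$, all these differences are thus at most $1/4$ with probability at least $1-\alpha/2$.

By Chebyshev's inequality, a block average exceeds its mean by more than $3\varsigma$ with probability at most $1/9$, and likewise from below. As $1/9+1/4<1/2$, the median lies within $3\varsigma$ of the mean. ∎

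### A.6. Proofs of Theorem 2 and Corollary 1

Work on the events of Lemmas A2 and A3. Put $\epsilon=(ru/n)^{1/2}$ and $\Delta=\|\hat P-P\|_{\rm F}/\sqrt2$, and suppose $\Delta>0$. Write $P_*=\bar P_{\hat{\mathcal S}}$ and $Q_*=I-P_*$.

Since $\bar QR^\circ\bar P=0$, the criterion in (4) is at most $C\epsilon$ at $\mathcal E_j$, and hence also at $\hat{\mathcal S}$. By Lemma A3, every scalar multiple $\Psi$ of a member of $\mathcal A$ satisfies
$$|\langle\Psi,Q_*R^\circ P_*\rangle_H|\le C\epsilon(1+\Delta)\|\Psi\|_H. \tag{A9}$$

Choose $V=\operatorname{diag}(1,V_1)$, with $V_1$ an orthonormal basis of $\mathcal E_j$, such that $V^{\rm T}Q_*V=D^2$. Here $D=\operatorname{diag}(\sigma_0,\ldots,\sigma_u)$, with $\sigma_0=0$ and $\sigma_i\ge0$. Then $T=VDV^{\rm T}$ is supported on $\mathcal E_j$, and $\|T\|_{\rm F}=\Delta$. Define
$$\Omega_h=V^{\rm T}R_h^\circ V,\qquad\hat\Omega_h=V^{\rm T}\hat R_h^\circ V,\qquad\Theta_{il}=\frac{\sigma_i-\sigma_l}{\sigma_i+\sigma_l},\qquad\Psi_h=Q_*V(\Theta\odot\hat\Omega_h)V^{\rm T},$$
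with $0/0=0$. This sequence satisfies $\Psi=\Psi^\circ$, so (A9) applies to it. The choice of $\Theta$ is modelled on the commutator inequality of Araki & Yamagami (1981).

Because $\sigma_i|\Theta_{il}|\le|\sigma_i-\sigma_l|$,
$$\|\Psi\|_H=\|D(\Theta\odot\hat\Omega)\|_H\le\|[D,\hat\Omega]\|_H. \tag{A10}$$
The matrix $\Theta\odot\hat\Omega_h$ is antisymmetric, and the antisymmetric part of $Q_*R_h^\circ P_*$ is $[Q_*,R_h^\circ]/2$. Since $R_h^\circ V=V\Omega_h$, we have $V^{\rm T}[Q_*,R_h^\circ]V=[D^2,\Omega_h]$. Using $\Theta_{il}(\sigma_i^2-\sigma_l^2)=(\sigma_i-\sigma_l)^2$, we obtain
$$\langle\Psi,Q_*R^\circ P_*\rangle_H=\tfrac12\langle\Theta\odot\hat\Omega,[D^2,\Omega]\rangle_H=\tfrac12\langle[D,\hat\Omega],[D,\Omega]\rangle_H. \tag{A11}$$

Let $a=\|[D,\Omega]\|_H=\|[T,R^\circ]\|_H$. Lemma A1 gives $\Delta\le Ca\lambda^{-1/2}$. By (A7), and because $N\lambda/u^2$ is large, (A11) is at least $a^2/4$. By (A8) and (A10),
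$$\|\Psi\|_H\le Ca\{1+u^jH/(n\lambda)\}^{1/2}.$$
Substituting these bounds in (A9) and using $H\le C\lambda^{-p/(2s)}$ gives
$$\Delta\le Ca\lambda^{-1/2}\le C\epsilon\lambda^{-1/2}\{1+u^jH/(n\lambda)\}^{1/2}(1+\Delta)\le C\rho_j(1+\Delta).$$
For $C\rho_j\le1/2$ this yields $\Delta\le2C\rho_j$, which proves Theorem 2. ∎

For Corollary 1, $\rho_j\to0$ is equivalent to $n/n_j\to\infty$. Necessity follows from Theorem 1. Sufficiency follows from Theorem 2 on letting $\alpha$ tend to zero slowly enough. ∎
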